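# Is Persistent Excitation Necessary for Robust On-line Parameter Estimation? The Answer Depends on Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression $Y=\Omega\theta$, with $\Omega$ bounded and $\theta\in\mathbb R^q$ constant, and time-invariant continuous-time estimators with a bounded, finite-dimensional state. An estimator has *finite gain* if every sufficiently small persistent perturbation of its state equation, of size $\delta$, leaves an error of at most a vanishing transient plus $K\delta$, uniformly on a ball of parameters. Under persistent excitation the gradient estimator has this property. For every finite $r$ we construct a $C^r$ estimator that has it under interval excitation alone, and that converges in finite time when unperturbed. Conversely, if a $C^r$ estimator with $r\ge2$ and at most $r$ states has finite gain, then the regressor is persistently exciting. Persistent excitation is therefore necessary for all $C^\infty$ estimators in this class. For $r\geq 2$, the least order of a $C^r$ estimator with finite gain for every interval exciting regressor is $rq+O(q^2)$.

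**Keywords:** Parameter estimation, Persistent excitation, Interval excitation, Total stability, Sard's theorem

## 1. Introduction and Problem Formulation

Consider the linear regression equation (LRE)
$$Y(t)=\Omega(t)\theta, \tag{1}$$
where $\Omega(t)\in\mathbb R^{n\times q}$ is bounded and Lebesgue measurable and $\theta\in\mathbb R^q$ is unknown. Persistent excitation (PE) of $\Omega$ gives the gradient estimator two properties [2,3]. The estimate converges exponentially. In addition, a small perturbation anywhere in the algorithm causes only a proportionally small error, however long it acts.

The first property does not need PE. Interval excitation (IE) suffices for concurrent and composite learning [4,5]. Korotina, Romero, Aranovskiy, Bobtsov and Ortega [1] obtained the same conclusion with a polynomial differential equation whose signals stay bounded. They combine dynamic regressor extension and mixing (DREM) [6] with a filter that amplifies a transient regressor into a persistent one.

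Later robustness results concern disturbances in the data. Bounded responses under IE are established in [7,8]. The hybrid estimator of [9] is input-to-state stable with respect to measurement noise under PE, and integral input-to-state stable under finite excitation. These results do not cover persistent errors in the estimator's own state equation, such as offsets, truncation or inexact coefficients.

There is a natural reason to expect that such errors cannot be tolerated without PE. Once the excitation has ended, the estimator must remember a real vector. A continuum of equilibria can store it exactly but drifts, while finitely many attractors resist drift but round the value. This dilemma is familiar from models of analog memory [10].

We ask for which regressors there is an estimator
$$\dot x=f(x,\Omega,Y),\qquad x(0)=x^0\in\mathbb R^N,\qquad \hat\theta=h(x), \tag{2}$$
with bounded state, that has *finite gain*. This means that under all perturbations of (2) of sufficiently small size $\delta$,
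$$|\hat\theta(t)-\theta|\le\beta(t)+K\delta,\qquad \beta(t)\to0, \tag{3}$$
uniformly on a ball of parameters. The answers are as follows.

- **C1.** For every finite $r$ there is a $C^r$ estimator, of order $rq+q(q+7)/2+1$, that has finite gain for every IE regressor and every ball of parameters. Its design uses no bound on $\theta$ and no knowledge of the excitation. Without perturbations it converges in finite time.
- **C2.** If $\Omega$ is not PE, a $C^r$ estimator with finite gain, $r\ge2$, has more than $r$ states. If $\Omega(t)\to0$, it has more than $rq$ states. Thus PE is necessary and sufficient for the existence of a $C^\infty$ estimator with finite gain. The bounded dynamics of the estimator may be arbitrary, even chaotic.
- **C3.** Without PE, a convergent estimator whose state is bounded and affine in $\theta$ can be driven far from $\theta$ by arbitrarily small perturbations. This includes the continuous-time estimator of [1].

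The construction behind C1 stores each parameter as a first integral of a flow attracted by a Cantor set. It uses the amplification idea of [1], the classical Stokes stream function, and the packing idea behind Whitney's and Kaufman's examples of large sets of critical values [11,12]. Nested trapping regions are a classical source of total stability [13], and fractal encodings have been used to protect a single analog transmission at all noise levels [14]. The proof of C2 is a dynamical version of Sard's theorem. It combines Yomdin's estimate of near-critical values [16], Pesin's coordinates [17] and a partition due to Mañé [18].

Section 2 collects definitions and tools, and Section 3 proves C1–C3. Section 4 discusses their scope, Section 5 treats linear system identification, and Section 6 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ an operator norm, and $D^j$ the $j$th derivative. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running indices and of $\delta$, and $a\asymp b$ if also $b\lesssim a$. The estimator (2) has *order* $N$, and is of *class* $C^r$ if $f$ and $h$ are.

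## 2. Background Material

**Definition 1.** $\Omega$ is IE if $\int_0^{t_c}\Omega^\top\Omega\ge C_cI$ for some $t_c,C_c>0$. It is PE if, for some such constants, the same inequality holds on every interval of length $t_c$. The *deficiency* of $\Omega$ is the largest $p$ for which there are $V\in\mathbb R^{q\times p}$ with orthonormal columns and intervals $I_j$ with
$$|I_j|\to\infty,\qquad \int_{I_j}\|\Omega V\|^2\to0. \tag{4}$$

By passing to subintervals and a subsequence, we take the $I_j$ disjoint, with integer endpoints, and tending to infinity. If $\Omega(t)\to0$, then $p=q$.

**Definition 2.** A *$\delta$-trajectory* is a locally absolutely continuous function $x$, defined on an interval starting at $0$, such that
$$|x(0)-x^0|\le\delta,\qquad |\dot x-f(x,\Omega,\Omega\theta)|\le\delta\quad\text{a.e.}$$
The *nominal* trajectory $x(t,\theta)$ corresponds to $\delta=0$. Given $\Omega$, the estimator has *finite gain* on a closed ball $\Theta$ of positive radius if:

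- the nominal trajectories with $\theta\in\Theta$ stay in one bounded set for all $t\geq 0$;
- there are $K$, $\delta_0>0$ and $\beta(t)\to0$ such that (3) holds for all $\theta\in\Theta$, all $\delta\le\delta_0$ and all $\delta$-trajectories.

**Lemma 1.** $\Omega$ is PE if and only if $p=0$.

*Proof.* PE clearly excludes (4) with $p\ge1$. If PE fails, there are intervals of length $j$ and unit vectors $v_j$ with $\int|\Omega v_j|^2\le1/j$ on them. Along a subsequence, $v_j\to v$. Choose subintervals whose lengths tend to infinity so slowly that $|I_j|\,|v_j-v|^2\to0$. Since $\Omega$ is bounded, (4) holds with $V=v$. ∎

**Lemma 2 (Jumps).** Let $f$ be locally Lipschitz. Suppose that a path starts at $x^0$, stays in a fixed ball, and solves (2) except for jumps $d_t$ at the integer times $t+1$, with $|d_t|\le\delta\le1$. Then it agrees at integer times with a $(1+L_f)\delta$-trajectory. Here $L_f$ is a Lipschitz constant of $f$ in $x$ on the unit neighborhood of the ball.

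*Proof.* Add $(s-t)d_t$ to the path at each time $s\in[t,t+1)$. ∎

**Proposition 1 (Kreisselmeier's extension and DREM [6,19]).** Let
$$\dot\Psi=-\Psi+\Omega^\top\Omega,\quad \dot Z=-Z+\Omega^\top Y,\quad \Delta=\det\Psi,\quad \mathcal Y=\operatorname{adj}(\Psi)Z, \tag{5}$$
with zero initial conditions. Then $\Delta\ge0$ and $\mathcal Y=\Delta\theta$. Under IE, $\Delta\ge(C_ce^{-t_c-1})^q$ on $[t_c,t_c+1]$.

This follows from $Z=\Psi\theta$ and $\Psi(t)=\int_0^te^{s-t}\Omega^\top\Omega\,ds$.

**Proposition 2 (Critical and near-critical values).** Let $\phi:\mathbb R^d\to\mathbb R^p$ be of class $C^r$, $r\ge2$.

- **P1** [15, 3.4.3]. If $d\le rp$, then $\phi(\{D\phi=0\})$ has Lebesgue measure zero.
- **P2** [16]. Suppose the derivatives of $\phi$ up to order $r$ are bounded by $C$ on $[-1,1]^d$. For $0<s\le1$, the image of $\{u\in[-1,1]^d:\|D\phi(u)\|\le Cs^{r-1}\}$ can be covered by $C's^{-d}$ balls of radius $s^r$. The constant $C'$ depends only on $C,d,p,r$.

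**Proposition 3 (Lyapunov coordinates [17, Chapter 3]).** Let $\sigma$ be an invertible measure-preserving map of a standard probability space. Let $A(\omega)$ be a measurable $N\times N$ matrix with $A$ and $A^{-1}$ bounded. Consider an invariant set on which $n_c$ Lyapunov exponents are nonnegative and the others are at most $-3a<0$.

For every $\varepsilon>0$ there are, almost everywhere on this set, measurable invertible matrices $L(\omega)$ and numbers $l(\omega)\ge1$ such that
$$\|L\|\le1,\qquad\|L^{-1}\|\le l,\qquad l(\sigma^{\pm1}\omega)\le e^\varepsilon l(\omega),$$
$$L(\sigma\omega)^{-1}A(\omega)L(\omega)=\operatorname{diag}(A^c,A^s).$$
The block $A^c$ is bounded and of size $n_c$, with $\|(A^c)^{-1}\|\le e^{\varepsilon}$, and $\|A^s\|\le e^{-3a+\varepsilon}$. The new coordinates carry the maximum of the Euclidean norms of the two blocks.

## 3. Main Results

### 3.1. A first integral that does not drift

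Write points of $\mathbb R^{r+1}$ as $(u,y)\in\mathbb R\times\mathbb R^r$, and identify the axis $y=0$ with $\mathbb R$. Let $\mathcal C=\{|y|\le2\}$, and fix $X_*=(0,y_*)$ with $|y_*|=1$.

**Proposition 4.** For every integer $r\ge1$ there are $C^r$ vector fields $g,b$ and a $C^r$ function $\eta$ on $\mathbb R^{r+1}$, and constants $K_0,\delta_0>0$, with the following properties.

- **M1.** $\nabla\eta\cdot g=0$ and $\eta(X_*)=0$. The sets $\mathcal C\cap\{|\eta|\le c\}$ are compact, and $\{|y|\le1\}$ is forward invariant under $g$.
- **M2.** The field $b$ is bounded and parallel to the axis, and $\nabla\eta\cdot b=1$ on the line $y=y_*$.
- **M3.** If $X(0)\in\mathcal C$ and $|\dot X-g(X)|\le\delta\le\delta_0$ a.e., then $X$ stays in $\mathcal C$ and
$$|\eta(X(t))-\eta(X(0))|\le K_0\delta\qquad\text{for all }t\ge0 .$$

*Proof.* We build a flow with a first integral around a thin Cantor set, spread the set out by a change of coordinates, and estimate the drift one scale at a time.

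**(i) The Cantor set.** For small $\rho$, the open unit ball of $\mathbb R^{r+1}$ contains at least $c\rho^{-r-1}$ disjoint closed balls of radius $\rho$, with $c>0$ depending only on $r$. We can therefore fix $\rho<1$, a number $B$ of such balls with centers $c_1,\dots,c_B$, and $\kappa$ with
$$B^{-1}<\kappa<\rho^r. \tag{6}$$
The right inequality will give smoothness, and the left one finite gain.

Fix distinct $a_1,\dots,a_B\in[-1/4,1/4]$, with least spacing $s_0$, and a small $\lambda\le s_0/4$. Generation $0$ consists of the cylinder $\mathcal C$. Generation $1$ consists of the closed balls of radius $\lambda$ centered at the integers. A ball of generation $k\ge1$ has radius $\lambda^k$. If its center is $c_Q$, its $B$ children have centers $c_Q+\lambda^ka_i$. They are disjoint and lie in the concentric ball of half the radius.

Let $E\subset\mathbb R$ be the set of points that belong to every generation. Let $\mu$ be the nonatomic measure on $E$ that gives mass $B^{-k}$ to each ball of generation $k$.

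Let $x$ lie in a ball $Q$ of generation $k\ge1$. Group the points of $E\setminus Q$ by the last generation $j$ in which they share a set with $x$. For $j\ge1$ the group has mass at most $B^{-j}$ and distance at least $s_0\lambda^j/2$ from $x$. For $j=0$, summing over the integers gives $\int|x-v|^{-2}d\mu\le16\le4/s_0^2$. Hence, for $\lambda$ small enough,
$$\int_{E\setminus Q}\frac{d\mu(v)}{|x-v|^2}\le\frac4{s_0^2}\sum_{j=0}^{k-1}(B\lambda^2)^{-j}\le\frac1{32}B^{-k}\lambda^{-2k}. \tag{7}$$
Fix such a $\lambda$.

Let $S_k$ be the union of the sets of generation $k$, with the interiors of their children removed. Its distance from $E$ is at least $\lambda^{k+1}/2$. Let $R_k\supset S_k$ consist of the points in sets of generation $k$ at distance at least $\lambda^{k+1}/4$ from $E$. By (7), or directly when $k=0$, for each $i\ge2$,
$$J_i(x):=\int|x-v|^{-i}d\mu(v)\asymp B^{-k}\lambda^{-ki}\quad\text{on }R_k. \tag{8}$$

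**(ii) A flow and its first integral.** For $x=(u,y)$ define
$$G(x)=\frac1{J_3(x)}\int\frac{v-x}{|v-x|^3}\,d\mu(v),\qquad H(x)=\int\left(\frac{u-v}{|x-v|}+\frac{v}{|X_*-v|}\right)d\mu(v).$$
The second integrand is bounded, and is $O(v^{-2})$ locally uniformly in $x$. Thus $H$ is continuous everywhere. Off $E$, both $G$ and $H$ are smooth, and
$$G=(G_u,-y),\qquad\nabla H=J_3\,(|y|^2,\;G_u\,y),\qquad\nabla H\cdot G=0. \tag{9}$$
In particular, $H$ is constant on each component of $\mathbb R\setminus E$.

The gradient of $(u-v)/|x-v|$ has norm $|y|/|x-v|^2$. Differentiating under the integrals and using (8), we obtain on $R_k$
$$\|D^jG\|\lesssim\lambda^{k(1-j)},\qquad \|D^{j+1}H\|\lesssim B^{-k}\lambda^{-k(j+1)},\qquad|\nabla H|\lesssim B^{-k}\lambda^{-2k}|y| \tag{10}$$
for $0\le j\le r$.

Let $Q$ be a ball of generation $k\geq 1$, with outer normal $\mathbf n$. On $\partial Q$, the mass in $Q$ contributes at most $-B^{-k}\lambda^{-2k}/16$ to $J_3\,\mathbf n\cdot G$. By (7) and (8),
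$$\mathbf n\cdot G\le-c_*\lambda^k\quad\text{on }\partial Q, \tag{11}$$
with $c_*>0$ independent of $k$. By (9), this also holds for $\mathcal C$.

The mass in $Q$ contributes at most $2B^{-k}$ to the oscillation of $H$ on $Q$. By (7), the remaining mass contributes at most $B^{-k}/16$. Therefore
$$\operatorname{osc}_QH\le3B^{-k}. \tag{12}$$

**(iii) Change of coordinates and smoothness.** Choose a smooth diffeomorphism $\Lambda_0$, compactly supported in the open unit ball, that equals $x\mapsto c_i+(\rho/\lambda)(x-a_i)$ near each ball $|x-a_i|\le\lambda$. To obtain one, shrink these balls, move them one at a time along paths avoiding the others, and expand them. Each operation extends to a compactly supported flow, and the paths exist because $r+1\ge2$.

Define $\Lambda$ as the identity outside generation $1$. On a ball $Q$ of generation $k$, with its children removed, set
$$\Lambda(x)=\Sigma_Q\big(c_Q+\lambda^k\Lambda_0(\lambda^{-k}(x-c_Q))\big).$$
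Here $\Sigma_Q$ is the identity for $k=1$. Near each child the right side is a similarity, which we take as the $\Sigma$ of that child.

Successive formulas agree near the spheres where they meet. Each ball of generation $k$ is sent to a ball of radius $\lambda\rho^{k-1}$. Hence $\Lambda$ extends to a homeomorphism of $\mathbb R^{r+1}$ that is a smooth diffeomorphism off $E$. For $1\le j\le r+1$,
$$\|D^j\Lambda\|\lesssim\rho^k\lambda^{-kj}\ \text{ on }S_k,\qquad\|D^j\Lambda^{-1}\|\lesssim\lambda^k\rho^{-kj}\ \text{ on }\Lambda(S_k). \tag{13}$$

Let $w=J_3^{-\gamma}$, where $(B\lambda^3)^\gamma=\kappa/\rho$. On $S_k$ we have $w\asymp(\kappa/\rho)^k$ and $\|D^jw\|\lesssim w\lambda^{-kj}$. For $X=\Lambda(x)$ put
$$g(X)=w(x)D\Lambda(x)G(x),\qquad\eta(X)=H(x),$$
with $g=0$ on $\Lambda(E)$. By (10) and (13), on $\Lambda(S_k)$,
$$\|D^jg\|\lesssim\kappa^k\rho^{-kj}\quad(0\le j\le r),\qquad\|D^j\eta\|\lesssim B^{-k}\rho^{-kj}\quad(1\le j\le r). \tag{14}$$

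Extend these derivatives by zero to $\Lambda(E)$. Let $X\in\Lambda(E)$ and $X'\to X$, and let $k$ be the last generation with an image ball containing both points. Then $k\to\infty$. Also $|X-X'|\gtrsim\rho^k$, because $X$ is at distance $\gtrsim\rho^k$ from the boundary of the next image ball that contains it.

By (6), (12) and (14), the increments of $D^jg$ and $D^j\eta$ between $X$ and $X'$ are
$$O(\kappa^k\rho^{-kj})=o(|X-X'|^{r-j}),\qquad0\le j\le r.$$
By induction on $j$, the extensions are the true derivatives, and $g,\eta$ are $C^r$.

Since $\nabla H$ is $1$-periodic in $u$, the difference $H(u+1,y)-H(u,y)$ is constant, and it is positive by (9). This gives the compactness in M1. The rest of M1 follows from (9) and the definition of $H$.

For M2, take $b=\psi(|y|^2)\,(1/\partial_uH,\,0)$, where $\psi$ is smooth, supported in $(1/2,2)$, and $\psi(1)=1$. On the support of $b$, the map $\Lambda$ is the identity and $\partial_uH$ is bounded away from zero.

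**(iv) The drift estimate.** It suffices to treat $\delta>0$. Put $\epsilon_k=\delta\kappa^{-k}$. By (13), on $S_k$ and near its boundary, $x=\Lambda^{-1}(X)$ satisfies
$$\dot x=w(x)\,(G(x)+e),\qquad|e|\le K_1\epsilon_k\lambda^k. \tag{15}$$
Fix $\epsilon_*\in(0,1)$ with $K_1\epsilon_*<c_*$ and $(2+K_1)\epsilon_*\le\lambda/4$. Let $\delta_0=\kappa\epsilon_*$, and let $k_*\ge1$ be the largest $k$ with $\epsilon_k\le\epsilon_*$. By (11), the trajectory cannot leave any set of generation $k\le k_*$.

Let $t_k\le\infty$ be the first time at which it lies in generation $k$. Fix $k<k_*$. On $[t_k,t_{k+1})$ the trajectory is in $S_k$. In the time variable $s=\int_{t_k}^tw$, equations (9), (10) and (15) give
$$|y|\le(2e^{-s}+K_1\epsilon_k)\lambda^k,\qquad\left|\frac{dH}{ds}\right|\lesssim B^{-k}\epsilon_k\,(e^{-s}+\epsilon_k).$$
Up to $s=\log(1/\epsilon_k)$, the change of $H$ is therefore $O(B^{-k}\epsilon_k)$.

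After that time, $|y|\le(2+K_1)\epsilon_k\lambda^k\le\lambda^{k+1}/4$. The segment from $x$ to $(u,0)$ then lies in $R_k$. Consequently $u$ stays in a single component of $\mathbb R\setminus E$, where $H(u,0)$ is constant. By (10),
$$|H(x)-H(u,0)|\lesssim B^{-k}\epsilon_k^2.$$
So the oscillation of $H$ on the whole interval $[t_k,t_{k+1})$ is $O(B^{-k}\epsilon_k)$, whatever its length.

After $t_{k_*}$, (12) bounds the oscillation by $3B^{-k_*}\le3\kappa^{k_*}\le3\delta/(\kappa\epsilon_*)$. Summing and using $B\kappa>1$,
$$|\eta(X(t))-\eta(X(0))|\lesssim\delta+\delta\sum_{k\ge0}(B\kappa)^{-k}\lesssim\delta .\qquad∎$$

### 3.2. Interval excitation suffices for every finite smoothness

Let $\alpha:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\chi\ge0$ be smooth, supported in $(0,1)$, with integral one. Append to (5) the equations
$$\begin{aligned}
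\dot\tau&=\alpha(\tau)(\Delta+\tau)+(1-\alpha(\tau))(3-\tau),&\tau(0)&=0,\\
\dot z&=\alpha(\tau)(\mathcal Y+z)-(1-\alpha(\tau))z,&z(0)&=0,\\
\dot X_i&=\chi(\tau)(\mathcal Y_i+z_i)\,b(X_i)+(1-\alpha(\tau))\,g(X_i),&X_i(0)&=X_*,\\
\hat\theta_i&=\eta(X_i),\qquad i=1,\dots,q.
\end{aligned} \tag{16}$$
With $\Psi$ stored as a symmetric matrix, this is a $C^r$ estimator of order $rq+q(q+7)/2+1$.

**Proposition 5.** Given $t_c,C_c,M>0$, there are $T,K,\delta_0>0$ and a compact set $\mathcal K$ with the following property. Suppose that $\Omega$ is IE with constants $t_c,C_c$, that $\|\Omega\|\le M$, and that $|\theta|\le M$. Then every $\delta$-trajectory of (5), (16) with $\delta\le\delta_0$ satisfies:

- **F1.** It stays in $\mathcal K$.
- **F2.** $|\hat\theta(t)-\theta|\le|\theta|+K\delta$ for $t<T$, and $|\hat\theta(t)-\theta|\le K\delta$ for $t\ge T$.

*Proof.* **(i) The nominal trajectory.** The variable $\tau$ stays in $[0,3)$ and satisfies $\dot\tau\ge\min(\tau,3-\tau)$. By Proposition 1,
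$$\tau(t_c+1)\ge\min\{1,(C_ce^{-t_c-1})^q\}.$$
Hence $\tau(T)\ge5/2$ at a time $T$ that depends only on $t_c,C_c,q$.

While $\tau\le1$ we have $z=\tau\theta$, so $\mathcal Y+z=\dot\tau\,\theta$. During this phase $X_i$ moves on the line $y=y_*$, and M2 gives
$$\hat\theta(t)=\theta\int_0^{\tau(t)}\chi .$$
Once $\tau\ge1$, each $X_i$ follows an orbit of $g$. By M1, $\hat\theta=\theta$ from then on, and $X_i$ stays in $\{|y|\le1\}$. On $[0,T]$ all the nominal trajectories under consideration lie in one compact set.

**(ii) Perturbed trajectories.** By Gronwall's inequality, for small $\delta_0$ every $\delta$-trajectory is within $O(\delta)$ of the nominal one on $[0,T]$. In particular,
$$\tau(T)\in[9/4,4],\qquad X_i(T)\in\mathcal C,\qquad|\hat\theta(T)-\theta|\lesssim\delta.$$
For $\delta\le1/2$, the variable $\tau$ cannot leave $[9/4,4]$, where $\alpha=\chi=0$. Thus $|\dot X_i-g(X_i)|\le\delta$ for all $t\ge T$. Now M3 gives F2, and M1 bounds the $X_i$. The remaining states obey stable linear equations with bounded inputs. ∎

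IE cannot be weakened. If it fails, the nested kernels of $\int_0^t\Omega^\top\Omega$ share a nonzero vector, so distinct parameters produce the same data.

### 3.3. Persistent excitation is necessary for infinite smoothness

**Proposition 6.** Let $\Omega$ have deficiency $p\ge1$. If an estimator (2) of class $C^r$, $r\ge2$, has finite gain on some ball $\Theta$, then $N\ge rp+1$.

*Proof.* Assume that $N\le rp$. We construct a stationary process in which the unexcited part of the parameter is constant in time. A finite-entropy record of $m$ steps can then carry only $o(m)$ information about that part. Finite gain and smoothness will force a suitable record to carry an amount proportional to $m$.

**(i) A stationary limit.** Take $V$ and $I_j$ from (4), and let $\theta_0$ be the center of $\Theta$. Consider the parameters $\theta_0+V\vartheta\in\Theta$, with $\vartheta$ in a cube $\mathcal Q\subset\mathbb R^p$ centered at zero. Replace $h$ by $V^\top(h-\theta_0)$, so that (3) holds with $\vartheta$ in place of $\theta$. Let $\mathcal K$ be a closed ball containing the nominal trajectories $x(t,\vartheta)$.

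Multiply $f$ by a smooth compactly supported function of $x$ that equals one within distance two of $\mathcal K$. Let $F_t^\vartheta$ be the resulting flow map from time $t$ to $t+1$. By the variational equations and the Arzelà–Ascoli theorem, all these maps lie in a $C^r$-compact set $\mathcal F$ of diffeomorphisms. The elements of $\mathcal F$ and their inverses have a common Lipschitz constant $L_0\geq 1$. By (4) and Gronwall's inequality,
$$\sup\big\{\|F_t^\vartheta-F_t^0\|_\infty:\ [t,t+1]\subset I_j,\ \vartheta\in\mathcal Q\big\}\to0. \tag{17}$$

Choose an integer $t$ uniformly in the middle third of $I_j$, and independently choose $\vartheta$ uniformly in $\mathcal Q$. Form the point
$$\big(\vartheta,\ (F^0_{t+i})_{i\in\mathbb Z},\ (x(t+i,\vartheta))_{i\in\mathbb Z}\big)$$
of the compact space $\mathcal Q\times\mathcal F^{\mathbb Z}\times\mathcal K^{\mathbb Z}$, using fixed values for entries with $t+i<0$. Let $\nu$ be a weak limit of the laws of these points. Write $\omega=(\vartheta,\mathbf F,(x_i))$, where $\mathbf F=(F_i)$.

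The measure $\nu$ is invariant under the time shift $\sigma$, which fixes $\vartheta$. Under $\nu$, the variable $\vartheta$ is uniform and independent of $\mathbf F$. Every point of the support is a limit of points formed as above, so (3) and (17) give
$$x_{i+1}=F_i(x_i),\qquad h(x_i)=\vartheta\qquad(i\in\mathbb Z).$$

Finite gain also passes to the limit. Fix $m$, start at $\tilde x_{-m}=x_{-m}$, and let $\tilde x_{i+1}=F_i(\tilde x_i)+d_i$ with $|d_i|\le\delta$. If $\delta$ is small enough, depending on $m$, the corresponding paths of the original system stay within distance one of $\mathcal K$. Lemma 2, (3) and (17) then give
$$|h(\tilde x_0)-\vartheta|\le K'\delta,$$
with $K'$ independent of $m$.

Put $A_i=DF_i(x_i)$ and $P_i(\omega)=Dh(x_0)A_{-1}\cdots A_{-i}$. Fix a row index, take each $d_{-i-1}$ of norm $\delta$ and aligned with that row of $P_i$, and let $\delta\to0$. The norms of these rows sum to at most $K'$. Since $m$ is arbitrary,
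$$\sum_{i\ge0}\|P_i(\omega)\|<\infty\qquad\nu\text{-a.e.} \tag{18}$$

**(ii) The sensitivities decay exponentially.** For a row vector $\ell$ let
$$\|\ell\|_\omega=\sum_{i\ge0}|\ell A_{-1}\cdots A_{-i}|.$$
This is a norm on the finite-dimensional space where it is finite. Let $C(\omega)\ge1$ be the least constant with $\|\ell\|_\omega\le C(\omega)|\ell|$ on that space. It is measurable for the completion of $\nu$, by the measurable projection theorem. On that space,
$$\|\ell A_{-1}\|_{\sigma^{-1}\omega}=\|\ell\|_\omega-|\ell|\le e^{-1/C(\omega)}\|\ell\|_\omega .$$
By Birkhoff's theorem, the backward averages of $1/C$ have a positive limit almost everywhere. In view of (18), $\|P_i(\omega)\|$ decays exponentially for almost every $\omega$.

Let $n_c(\omega)$ be the number of nonnegative Lyapunov exponents of $(A_i)$. Where $n_c=N$, the inverses of $A_{-1}\cdots A_{-i}$ grow at most subexponentially, which forces $Dh(x_0)=0$. Since $h(x_0)=\vartheta$ is uniform, P1 shows that this event is null.

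We can therefore fix $n_c\le rp-1$ and $a>0$ such that Proposition 3 applies on an invariant set, and $\sup_i e^{ai}\|P_i\|<\infty$ on a subset of it of positive measure. Apply that proposition with $\varepsilon=a/(8r)$. For large $C_0$, the set
$$\mathcal G=\{\omega:\ l(\omega)\le C_0,\ \ \|P_i(\omega)\|\le C_0e^{-ai}\text{ for all }i\geq 0\}$$
has positive measure. We discard an invariant null set, so that all these properties and Poincaré recurrence hold throughout $\mathcal G$.

**(iii) Orbits that stay close carry few parameter values.** Fix $\omega\in\mathcal G$. Write $l_t=l(\sigma^t\omega)$, and use the coordinates
$$x=x_t+l_t^{-1}L(\sigma^t\omega)\zeta$$
at time $t$. In these coordinates the derivatives of $F_t$ of orders $2\le j\le r$ are $O(l_{t+1}^2l_t^{-j})=O(1)$. The linear part is bounded and block diagonal, with $\|(A^c_t)^{-1}\|\le e^{2\varepsilon}$ and $\|A^s_t\|\le e^{-3a+2\varepsilon}$.

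Multiply the nonlinear part by a bump function of $\zeta/\varrho$ that equals one for $|\zeta|\le2\varrho$. This gives maps
$$\hat F_t=\operatorname{diag}(A_t^c,A_t^s)+(N_t^c,N_t^s)$$
with uniformly bounded derivatives up to order $r$. Their nonlinear parts have Lipschitz constant $\iota=O(\varrho)$. Fix $\varrho\le1$, independent of $\omega$, so small that
$$\|A_t^s\|+2\iota\le e^{-2a},\qquad(e^{-2\varepsilon}-\iota)^{-1}\le e^{3\varepsilon}.$$

*Claim.* Consider the points $\omega'=(\vartheta',\mathbf F,(x_i'))$ with the same maps as $\omega$, with $\sigma^m\omega'\in\mathcal G$, and with
$$|x_t'-x_t|\le\varrho\,l_t^{-2},\qquad0\le t\le m. \tag{19}$$
Their values $\vartheta'$ lie in a set of volume $O(e^{-a'm})$, where $a'=a/(2r-2)$. The constant is independent of $\omega$ and $m$.

To prove the claim, start from $\Gamma_0=0$ and define functions $\Gamma_t:\mathbb R^{n_c}\to\mathbb R^{N-n_c}$ by the graph transform
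$$\varphi_t(u)=A_t^cu+N_t^c(u,\Gamma_t(u)),\qquad\Gamma_{t+1}(\varphi_t(u))=A_t^s\Gamma_t(u)+N_t^s(u,\Gamma_t(u)).$$
Inductively, $\Gamma_t(0)=0$, $\|D\Gamma_t\|\le1$, and $\varphi_t$ is a diffeomorphism with $\|D\varphi_t^{-1}\|\le e^{3\varepsilon}$. Differentiating $j$ times, $2\le j\le r$, gives
$$\|D^j\Gamma_{t+1}\|_\infty\le e^{3j\varepsilon}(\|A_t^s\|+2\iota)\|D^j\Gamma_t\|_\infty+C_j,$$
where $C_j$ depends only on the bounds for $\hat F_t$ and for lower derivatives of the graphs. The factor on the right is at most $e^{-a}$. By induction on $j$, the derivatives of $\Gamma_t$ up to order $r$ are bounded uniformly in $t$.

Let $\zeta_t=(u_t,v_t)$ be the coordinates of $x_t'$. By (19), $|\zeta_t|\le\varrho$, so $\zeta_{t+1}=\hat F_t(\zeta_t)$. Set $e_t=|v_t-\Gamma_t(u_t)|$. Comparing the images of $\zeta_t$ and $(u_t,\Gamma_t(u_t))$ gives
$$e_{t+1}\le e^{-2a}e_t,\qquad|u_{t+1}-\varphi_t(u_t)|\le\iota e_t .$$

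Define an orbit on the graphs by $\bar u_m=u_m$, $\bar u_t=\varphi_t^{-1}(\bar u_{t+1})$ and $\bar\zeta_t=(\bar u_t,\Gamma_t(\bar u_t))$. Then
$$|\bar u_t-u_t|\le e^{3\varepsilon}\big(|\bar u_{t+1}-u_{t+1}|+\iota e_t\big).$$
Summing backward gives $|\bar\zeta_t-\zeta_t|\lesssim e^{-2at}$.

Let $\hat h$ denote $h$ in the coordinates at time $m$, and put
$$T_t=\frac{\partial\bar\zeta_t}{\partial\bar u_m},\qquad\Pi_t=D\hat h(\zeta_m)D\hat F_{m-1}(\zeta_{m-1})\cdots D\hat F_t(\zeta_t).$$
We have $\|T_t\|\le e^{3\varepsilon(m-t)}$. Also $\Pi_t=P_{m-t}(\sigma^m\omega')\,l_t^{-1}L(\sigma^t\omega)$, so $\|\Pi_t\|\le C_0e^{-a(m-t)}$. The telescoping identity
$$\Pi_mT_m=\Pi_0T_0+\sum_{t=0}^{m-1}\Pi_{t+1}\big[D\hat F_t(\bar\zeta_t)-D\hat F_t(\zeta_t)\big]T_t$$
yields
$$\|\Pi_mT_m\|\lesssim\sum_{t=0}^me^{-(a-3\varepsilon)(m-t)}e^{-2at}\lesssim e^{-am/2}.$$

The function $\phi(u)=\hat h(u,\Gamma_m(u))$ does not depend on $\omega'$, and its $C^r$ norm on $[-1,1]^{n_c}$ is uniformly bounded. We have shown that
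$$|\phi(u_m)-\vartheta'|\lesssim e^{-2am},\qquad\|D\phi(u_m)\|\lesssim e^{-am/2}.$$
Apply P2 with $s=e^{-a'm}$, for which $s^{r-1}=e^{-am/2}$ and $s^r\ge e^{-2am}$. The values $\vartheta'$ lie in $O(s^{-n_c})$ balls of radius $O(s^r)$; if $n_c=0$, one ball suffices. Their volume is $O(s^{rp-n_c})=O(s)$, which proves the claim.

**(iv) A record that carries too much information.** For $\omega\in\mathcal G$, let $k(\omega)$ be the first return time to $\mathcal G$. Let $\xi(\omega)$ consist of $k(\omega)$ and the cell containing $x_0$ in a cubic grid with cell diameter
$$\varrho\,C_0^{-2}(L_0e^{2\varepsilon})^{-k(\omega)}.$$
Off $\mathcal G$, give $\xi$ one additional value. Kac's lemma gives $\int_{\mathcal G}k\,d\nu\le1$. An integrable positive integer variable has finite entropy, and for each $k$ only $e^{O(k)}$ cells meet $\mathcal K$. Thus $\xi$ has finite entropy.

Write $\xi_i=\xi\circ\sigma^i$ and $\Xi_m=(\xi_0,\dots,\xi_m)$. The record $\Xi_m$ determines whether the event $\mathcal G_m=\mathcal G\cap\sigma^{-m}\mathcal G$ occurs. Suppose that $\omega,\omega'\in\mathcal G_m$ have the same $\mathbf F$ and the same $\Xi_m$. For $0\le t\le m$, let $t'\le t$ be the time of the last visit to $\mathcal G$. Since $t-t'<k(\sigma^{t'}\omega)$, the choice of grid gives
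$$|x'_t-x_t|\le\varrho\,C_0^{-2}e^{-2\varepsilon(t-t')}\le\varrho\,l_t^{-2}.$$
So (19) holds.

By the claim, on $\mathcal G_m$ the conditional law of $\vartheta$ given $(\mathbf F,\Xi_m)$ is carried by a set of volume $O(e^{-a'm})$. Its relative entropy with respect to the uniform law is therefore at least $a'm-O(1)$. Since $\vartheta$ is uniform and independent of $\mathbf F$, the conditional mutual information satisfies
$$\mathsf I(\vartheta;\Xi_m\mid\mathbf F)\ge\nu(\mathcal G_m)\,(a'm-O(1)).$$
The mean ergodic theorem gives $\limsup\nu(\mathcal G_m)\ge\nu(\mathcal G)^2$. Hence
$$\limsup_{m\to\infty}\frac1m\,\mathsf I(\vartheta;\Xi_m\mid\mathbf F)>0. \tag{20}$$

On the other hand, $\vartheta$ and the $\sigma$-algebra generated by $\mathbf F$ are shift invariant. Write $\mathsf H$ for entropy. The chain rule and martingale convergence give
$$\lim_{m\to\infty}\frac1m\,\mathsf I(\vartheta;\Xi_m\mid\mathbf F)=\mathsf H(\xi_0\mid\xi_{<0},\mathbf F)-\mathsf H(\xi_0\mid\xi_{<0},\mathbf F,\vartheta).$$
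The same identity holds with $\vartheta$ replaced by any finite quantization of it. For a quantization the mutual information is bounded, so the right side is zero. Refining the quantization and using martingale convergence again shows that it is zero for $\vartheta$. This contradicts (20). ∎

**Corollary 1.** For a bounded regressor, a $C^\infty$ estimator (2) with finite gain on some ball exists if and only if the regressor is PE. For $r\ge2$, the least order $N(r,q)$ of a $C^r$ estimator with finite gain for every bounded IE regressor satisfies
$$rq+1\le N(r,q)\le rq+\frac{q(q+7)}2+1 .$$

*Proof.* Under PE, the gradient estimator has a uniformly exponentially stable linear error equation [2], and hence finite gain. Without PE, apply Lemma 1 and Proposition 6 with $r\ge\max(N,2)$. The lower bound on $N(r,q)$ follows by taking an IE regressor that eventually vanishes. The upper bound is Proposition 5. ∎

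### 3.4. Drift of estimators that are affine in the parameter

For a narrower class of estimators, even a nonlinear gain that vanishes with $\delta$ is impossible without PE.

**Proposition 7.** Let $f$ be locally Lipschitz, and let $\Theta$ be the closed ball with center $\theta_0$ and radius $R$. Suppose that for $\theta\in\Theta$ the nominal trajectories stay in one bounded set and $h(x(t,\theta))\to\theta$. Suppose also that, on $\Theta$,
$$\sup_{t\geq 0}|x(t,\theta)-x(t,\theta')|\to0\quad\text{as }|\theta-\theta'|\to0. \tag{21}$$
If $\Omega$ is not PE, then for every $\delta>0$ some $\delta$-trajectory with true parameter $\theta_0$ satisfies $\limsup_{t\to\infty}|\hat\theta(t)-\theta_0|\ge R$.

*Proof.* By Lemma 1, (4) holds for a unit vector $v$. For integer $t$, let $\theta_t=\theta_0$ outside the intervals $I_j$, $j\ge j_0$. On each of these intervals, let $\theta_t$ move to $\theta_0+Rv$ and back, in steps of size $O(R/|I_j|)$.

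Start from $x(t,\theta_t)$ and follow (2) for one unit of time with the true data $Y=\Omega\theta_0$. By (4) and Gronwall's inequality, this solution stays within $o(1)$ of $x(\cdot,\theta_t)$ as $j_0\to\infty$, uniformly in $t$. By (21), it ends within $o(1)$ of $x(t+1,\theta_{t+1})$.

For large $j_0$, Lemma 2 therefore gives a $\delta$-trajectory through all the points $x(t,\theta_t)$. Along the times at which $\theta_t=\theta_0+Rv$, its estimate tends to $\theta_0+Rv$. ∎

Condition (21) holds on every ball if the nominal state is affine in $\theta$ and bounded for each $\theta$. This is the case for the continuous-time estimator of [1], by Proposition 4 of that paper.

## 4. Discussion

- **Other perturbations.** Trajectories in Proposition 5 stay in a compact set, near which $f$ and $h$ are Lipschitz. Small errors of size $\delta$ in $Y$, in $\Omega$, or in the evaluation of $f$ and $h$ therefore also produce an $O(\delta)$ error. In particular, the functions $g$ and $\eta$ need only be computed approximately.

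- **Discrete time.** Hold each sample of a discrete-time LRE for one unit of time, and use the time-one map of (5), (16) as the update. Discrete IE gives IE of the held signal. By Lemma 2, F1 and F2 then hold under small additive errors at every step. Unlike the discrete-time analysis in [1], this neglects no higher-order term.

- **The boundedness assumption.** Proposition 6 uses boundedness of the state essentially. A pair of exponentially growing states can store a number as their ratio and suppress bounded perturbations.

- **Limitations.** Proposition 5 concerns constant parameters and small perturbations, including small errors in the initial state. Its constants deteriorate when the excitation is weak or late. The estimator ignores the data once the parameter has been stored, so it does not track later changes. Proposition 6 excludes a *linear* gain for $C^\infty$ estimators and says nothing about weaker gains.

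## 5. Application to Identification with a Transient Input

Consider a stable, strictly proper, scalar plant $\mathsf B(s)/\mathsf A(s)$ of known order $n_p$. Assume that $\mathsf A$ and $\mathsf B$ are coprime and that the plant is initially at rest. Filter its input $u_p$ and output $y_p$ by $s^i/\mathsf D(s)$, $0\le i<n_p$, from zero initial conditions, where $\mathsf D$ is monic and Hurwitz of degree $n_p$. This gives an LRE (1) with $q=2n_p$ [2].

**Corollary 2.** Let $u_p$ be bounded and not almost everywhere zero. For every $r\ge1$, the estimator (5), (16) identifies the plant in finite time, and under sufficiently small perturbations its error remains $O(\delta)$ thereafter. If moreover $u_p(t)\to0$, then arbitrarily small state perturbations can produce arbitrarily large errors in the continuous-time estimator of [1].

*Proof.* The regressor is bounded. If it were not IE, then $\Omega v=0$ almost everywhere for some $v\ne0$. Taking Laplace transforms would give $\mathsf P\mathsf B+\mathsf Q\mathsf A=0$ for polynomials $\mathsf P,\mathsf Q$ of degree less than $n_p$, not both zero. This contradicts coprimeness, so Proposition 5 applies. If $u_p\to0$, then $\Omega\to0$, and Proposition 7 applies for every $R$. ∎

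The corollary covers the example of [1], with plant $(2s+1)/(s^2+s+2)$ and input $e^{-2t}+e^{-1.5t}$.

## 6. Conclusions and Future Research

For time-invariant continuous-time estimators with bounded state, the excitation needed for finite gain depends on smoothness. It is exactly IE for every finite differentiability class and exactly PE for the class $C^\infty$. When the excitation vanishes, each further derivative costs asymptotically $q$ states.

Two questions remain open. The first is the exact value of $N(r,q)$. The second is whether the constants in Proposition 5 can be made independent of the time at which the exciting interval begins.

## Appendix. List of Acronyms

| Acronym | Meaning |
|---|---|
| DREM | Dynamic regressor extension and mixing |
| IE | Interval excitation |
| LRE | Linear regression equation |
| PE | Persistent excitation |
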